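# First-Order Minimal-World Query Answering over Frontier-Guarded Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimal-world semantics gives negation in ontology-mediated queries a closed-world meaning that extends to anonymous objects. It evaluates queries over a universal model that is a core. Such models exist for many Horn description logics, but already linear existential rules may have none.

We define minimal worlds for arbitrary existential rules without constants and equality. They always exist, they agree on all first-order queries, and a universal core is a minimal world whenever there is one. Our main result is that, if the rules are frontier-guarded, every first-order query is effectively combined first-order rewritable under this semantics. No termination assumption is needed. Consequently, first-order query answering over these ontologies is decidable and P-complete in data complexity. For linear rules, its data complexity is in AC⁰.

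## 1 Introduction

An ontology allows a query to use objects that are known to exist but are missing from the data. For conjunctive queries (CQs), the number and shape of these *anonymous objects* do not matter, since all universal models give the same answers. They do matter for queries with negation, inequalities, or universal quantifiers. The usual open-world semantics is of little help here. It does not infer that information is absent, and it is undecidable for CQs with inequalities or safe negation even over *DL-Lite*$_{core}$ (Marcinkowski and Ostropolski-Nalewaja 2025).

Borgwardt, Forkel, and Kovtunova (2021) proposed to evaluate such queries over a universal model without redundant objects, that is, over a *core*. For the description logic $\mathcal{ELH}_\bot$ and CQs with guarded negation, they showed that this *minimal-world semantics* admits a combined rewriting and is tractable in data complexity. They asked about inequalities, and pointed out the lack of corresponding complexity results for Datalog-based languages.

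For existential rules, the first obstacle is the semantics itself, because a universal core need not exist (Carral et al. 2018). Ellmauthaler, Krötzsch, and Mennicke (2022) identify the behavior of infinite cores as a general limitation of core-based negation. The second obstacle is algorithmic. With predicates of higher arity, an anonymous object can have infinitely many neighbors, so redundancy cannot be removed by comparing finitely many successors.

In this paper, we overcome both obstacles for frontier-guarded rules without constants and equality. This class contains the guarded and linear rules, and hence covers $\mathcal{ELHI}$ and inclusion dependencies.

In Section 3, we call a model a *minimal world* if it satisfies only the entailed CQs and every first-order property of a tuple is enforced by some finite positive information about that tuple. Standard forcing arguments show that minimal worlds exist and have a common first-order theory. The resulting semantics agrees with that of Borgwardt et al. and with the semantics of finite cores.

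In Sections 4 and 5, we prove the main result (Theorem 22). From a frontier-guarded ontology and an arbitrary first-order query, one can compute a first-order query that returns the minimal-world answers over a polynomial-time completion of the data. The key step is a finiteness property: for a fixed ontology, the anonymous components of suitable minimal worlds have only finitely many first-order theories, regardless of the data. We then show that fixed CQs detect which components occur, and that a correct rewriting can be recognized from a finite certificate.

## 2 Preliminaries

**Interpretations and Queries.** We fix a finite relational signature. An *interpretation* consists of a countable domain, a set of facts, and a set of *named* elements, or *individuals*. The other elements are *anonymous*. Individuals may be used as constants in formulas, and homomorphisms fix them. CQs may contain equalities.

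We write $I\preceq J$ if every finite part of $I$ has a homomorphism to $J$, and $I\approx J$ if also $J\preceq I$. In the variant $(I,\bar a)\preceq(J,\bar b)$, names are ignored and the homomorphisms must send $\bar a$ to $\bar b$.

The *$k$-type* of a tuple consists of the constant-free first-order formulas of quantifier rank at most $k$ that it satisfies. The *$k$-profile* of a repetition-free tuple is the conjunction of the CQs it satisfies that have no constants, no equalities, and at most $k$ quantified variables. For tuples of a given length, there are finitely many $k$-types and $k$-profiles, and the type determines the profile.

**Existential Rules.** A *rule* is a sentence $\forall\bar x\bar y\,(\beta(\bar x,\bar y)\to\exists\bar z\,\eta(\bar x,\bar z))$. Here $\beta$ and $\eta$ are non-empty conjunctions of relational atoms without constants, and all variables of the *frontier* $\bar x$ occur in $\beta$. The rule is *frontier-guarded* if one atom of $\beta$ contains all of $\bar x$, and *linear* if $\beta$ is a single atom.

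A *knowledge base* (KB) $\mathcal K=(\mathcal T,\mathcal A)$ consists of a finite set $\mathcal T$ of rules and an *ABox* $\mathcal A$, a finite non-empty set of facts. Its individuals are those of $\mathcal A$. The *chase* of $\mathcal K$ applies each rule once to each match of its body, using fresh elements for $\bar z$. It is a *universal* model, i.e. it maps homomorphically to every model. A model $I$ is *finitely universal* if $I\preceq M$ for the chase $M$. Equivalently, it satisfies only entailed CQs. Constraints $\beta\to\bot$ hold in all finitely universal models if they are consistent with $\mathcal K$, so we omit them.

Let $w$ bound the arities and the number of variables of each rule. We fix the following, up to equivalence.

- $\Pi$ is the finite set of formulas $\pi(\bar x)$ that have an atom containing all of $\bar x$ and are conjunctions of constant-free, equality-free CQs with at most $w$ quantified variables each.
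- $\Psi\supseteq\Pi$ is obtained by existentially quantifying any of the free variables in members of $\Pi$.
- $r\ge w$ bounds the number of quantified variables of each member of $\Psi$.

A *generalized ABox* $\mathcal B$ has a non-empty countable set of individuals and a set of assertions $\pi(\bar a)$, where $\pi\in\Pi$ and $\bar a$ is repetition-free. ABoxes are a special case, and the notions above extend to generalized ABoxes. We call $\mathcal B$ *closed* if it contains all assertions entailed by $(\mathcal T,\mathcal B)$. We view it as a structure with one relation for each $\pi\in\Pi$. The closure of an ABox $\mathcal A$ is denoted by $\mathcal A^*$.

CQ entailment under frontier-guarded rules is 2ExpTime-complete, and in P in data complexity (Baget et al. 2011). Hence $\mathcal A^*$ can be computed in polynomial time for fixed $\mathcal T$. For the rest of this section, $\mathcal T$ is frontier-guarded. The next four lemmas are variants of standard facts.

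We say that $(I,\bar a)$ is *$\psi$-free* if $(I,\bar a)\preceq(J,\bar b)$ whenever $J\models\mathcal T$ and $J\models\psi(\bar b)$.

**Lemma 1.** *The chase $M$ of $(\mathcal T,\mathcal B)$ has a rooted tree decomposition with the following properties. The root bag consists of the individuals. All other bags have at most $s$ elements, where $s\ge w$ depends only on $\mathcal T$ and the signature. For a non-root node $u$, let $\bar c_u$ list the elements it shares with its parent, let $D_u$ contain the other elements in its subtree, and let $M_u$ consist of the facts that meet $D_u$. Then the $w$-profile $\pi_u$ of $\bar c_u$ in $M$ belongs to $\Pi$, and $(M_u,\bar c_u)$ is $\pi_u$-free.*

*Proof.* Each assertion gives a child of the root, containing its individuals and its fresh elements. Each rule application gives a node containing its frontier and its fresh elements, attached to a node that contains the frontier. Such a node exists because the frontier lies in one fact. Thus every $\bar c_u$ lies in one fact, and $\pi_u\in\Pi$.

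Let $J$ satisfy $\mathcal T$ and $\pi_u(\bar b)$. We map the subtree of $u$ to $J$ in the order of the chase, starting with $\bar c_u\mapsto\bar b$. The facts created at $u$ can be mapped because of $\pi_u$. At a later node, the facts of the body match that meet $D_u$ have already been mapped. The remaining ones form a CQ about $\bar c_u$ that is implied by $\pi_u$. Hence the body has a match in $J$ at the image of the frontier, and so has the head. ∎

**Lemma 2.** *For every constant-free CQ $q$, one can compute a first-order formula that defines the certain answers to $q$ in every closed $\mathcal B$.*

*Proof.* A match of $q$ in the chase uses facts from the subtrees of at most $|q|$ children $u$ of the root. The assertions $\pi_u(\bar c_u)$ belong to $\mathcal B$, and by Lemma 1 they entail the answer. It therefore suffices to list, up to isomorphism, the sets of at most $|q|$ assertions together with the answers they entail. ∎

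**Pieces.** We write $U\oplus V$ for the union of two interpretations that share only the elements of a tuple $\bar a$. By the composition method (Feferman and Vaught 1959), the $k$-types of $\bar a\bar b$ in $U$ and $\bar a\bar c$ in $V$ determine the $k$-type of $\bar a\bar b\bar c$ in $U\oplus V$.

**Lemma 3.** *Let $I$ be the union of $V$ and a non-empty family of interpretations $U_j$, where any two of these share only $\bar a$. Let $\psi\in\Psi$.*

*(a) If $I$ satisfies $\mathcal T$ and $\psi(\bar a)$, this remains true after deleting some $U_j$, provided that one $U_j$ of each occurring $r$-profile at $\bar a$ is kept.*

*(b) If all $U_j$ have the same $r$-profile at $\bar a$ and every $V\oplus U_j$ satisfies $\mathcal T$, then so does $I$.*

*Proof.* Any $r$ elements of deleted members can be mapped homomorphically into kept members while all remaining elements are fixed. For (a), apply this to matches of $\psi$ and of rule heads. For (b), the frontier of a body match lies in one fact, and hence in some $V\oplus U_j$. Map the whole match into this model and apply the rule there. ∎

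Two elements are *adjacent* if they occur in a common fact. An *attachment* is an interpretation $R$ whose individuals are listed in a repetition-free tuple $\bar a$, its *boundary*, and in which every fact meets the *interior* $R^\circ$, the set of anonymous elements. It is a *piece* if $R^\circ$ is non-empty, connected, and adjacent to every element of $\bar a$. Types, profiles, and freeness of attachments refer to their boundaries. We compare attachments by identifying their boundaries.

A *piece of $I$* is a piece $P$ such that $I=U\oplus P$ and the elements of $P^\circ$ are anonymous in $I$. We call $U$ its *context*. The *components* of $I$ are the connected components of its anonymous elements, with their incident facts. A component with finitely many adjacent individuals is a piece, for each ordering of these individuals.

Suppose that all components of $I$ have boundaries of length at most $w$, and that no two have the same boundary and the same $k$-type. The *$k$-skeleton* of $I$ consists of the individuals, the facts among them, and a relation $Y_\sigma$ for each $k$-type $\sigma$. This relation contains the boundaries of the components of type $\sigma$.

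**Lemma 4.** *For every constant-free formula $\varphi(\bar x)$ of quantifier rank at most $k$, one can compute a formula $\varphi^\flat(\bar x)$ that holds of individuals $\bar a$ in the $k$-skeleton of any such $I$ iff $I\models\varphi(\bar a)$.*

*Proof.* Translate $\varphi$ top-down, recording which variables denote individuals and how the others are distributed among components. For each visited component, keep variables for its boundary, its $k$-type, and the type of the tuple chosen in it, up to the remaining quantifier rank.

An existential quantifier ranges over an individual, an element of a visited component, or an element of a new component. In the last two cases, the relevant type lists the finitely many possible types of the extended tuple. A new component is selected by $\exists\bar z\,Y_\sigma(\bar z)$. Its distinctness from the visited ones is expressed by comparing boundaries and types. Atoms are decided by the recorded types, equalities with boundary variables, and the facts among individuals. ∎

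## 3 First-Order Queries With Closed-World Negation

We start with the intended behavior, and then show why cores alone do not provide it in general.

**Example 5.** Let $\mathsf{gets}(x,y,z)$ mean that patient $x$ receives drug $y$ from doctor $z$. Consider the rules
$$\mathsf{Patient}(x)\to\exists yz\,\mathsf{gets}(x,y,z),\qquad \mathsf{Chemo}(x)\to\exists yz\,(\mathsf{gets}(x,y,z)\wedge\mathsf{Cytotoxic}(y))$$
and the ABox $\{\mathsf{Patient}(p),\mathsf{Chemo}(p)\}$. We ask whether all drugs that $p$ receives are cytotoxic. This is not entailed. It is also false in the chase, which invents two drugs. Nothing indicates a second drug, however, and the query is true in the core of the chase. ■

**Universal Cores.** By a *core* we mean an interpretation all of whose endomorphisms are automorphisms. The following example shows, with linear rules, the phenomenon observed by Carral et al. (2018).

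**Example 6.** Take the ABox $\{S(a)\}$ and the rules
$$S(x)\to\exists y\,B(y),\qquad B(x)\to A(x),$$
$$B(x)\to\exists y\,(E(x,y)\wedge B(y)),\qquad A(x)\to\exists y\,(E(y,x)\wedge A(y)).$$
A universal model $L$ consists of $a$ and the integers, where $E$ is the successor relation, $A$ holds for all integers, and $B$ for the non-negative ones. Let $N$ be any universal model, with homomorphisms $g\colon L\to N$ and $f\colon N\to L$. Since $fg$ is a translation, some $z\in N$ has $f(z)<0$, and so $z$ does not satisfy $B$. Applying $f$, a long translation to the right, and then $g$ is an endomorphism that sends $z$ into $B$. Thus $N$ is not a core. ■

**Finitely Universal Cores.** One can weaken universality, as the stable chase of Carral et al. (2018) does. But finitely universal cores need not agree on first-order queries.

**Example 7.** Take the ABox $\{L(a_0,b_0)\}$ and the rules
$$L(x,y)\to L(y,y),\qquad L(x,y)\to\exists x'y'\,(E(x,x')\wedge E(y,y')\wedge L(x',y')).$$
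The ladder with $E$-paths $a_0a_1\dots$ and $b_0b_1\dots$ and facts $L(a_i,b_i)$, $L(b_i,b_i)$ is a universal core. Adding a disjoint two-way infinite $E$-path with $L$-loops gives another finitely universal core. Only the first one satisfies $\forall y\,(L(y,y)\to\exists x\,(x\ne y\wedge L(x,y)))$. ■

### 3.1 Semantics for First-Order Queries

In Example 7, an element of the extra path has no partner, although all finite positive information about it is compatible with having one. We exclude such unsupported properties.

**Definition 8 (Minimal World).** A relation $S$ on an interpretation $I$ is *open* if it is a union of CQ-definable relations. Equivalently, each $\bar b\in S$ has a *witness*: a finite part $W$ of $I$ that contains $\bar b$, such that every homomorphism $W\to I$ maps $\bar b$ into $S$. A *minimal world* of $\mathcal K$ is a finitely universal model in which all first-order definable relations are open.

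For the proofs, we need openness for more formulas. A *fragment* $\mathcal L$ is a countable set of formulas with finitely many free variables, built from atoms by negation, existential quantification, and countable disjunction. It must contain the first-order formulas and be closed under subformulas, substitution of variables, and the first-order operations. We allow an additional atom $\mathsf{Ind}(x)$, stating that $x$ is named. Individuals may be substituted for free variables. An interpretation is *$\mathcal L$-generic* if all its $\mathcal L$-definable relations are open.

The next two lemmas adapt Robinson's finite forcing (Barwise and Robinson 1970) to positive conditions.

**Lemma 9.** *For every interpretation $I$ and fragment $\mathcal L$, there is an $\mathcal L$-generic $G\approx I$. Moreover, if $G\approx I$ and all first-order definable relations of $G$ are open, then $G$ satisfies every rule that $I$ satisfies.*

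*Proof.* Replace $\mathsf{Ind}(x)$ by the disjunction of all $x=a$ with $a$ an individual, and take countably many new constants. A *condition* is a finite set of atoms and equalities over these constants and the individuals that is satisfiable in $I$. A condition forces an atom if it contains it, a disjunction or existential sentence if it forces a disjunct or instance, and $\neg\varphi$ if no larger condition forces $\varphi$.

The generic model theorem (Keisler 1973) states that every condition starts a chain of conditions generating a countable interpretation $G$ with the following properties. Every element is denoted by a new constant, and an $\mathcal L$-sentence with constants holds in $G$ iff some condition in the chain forces it.

Every finite part of $G$ is contained in a condition, so $G\preceq I$. Any CQ true in $I$ can be added to any condition using fresh constants. Its negation is thus never forced, and $I\preceq G$.

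Suppose that a condition $p$ in the chain forces $\varphi(\bar v)$. We show that $p$ yields a witness. Let $h$ substitute constants for the new constants in $p$ and $\bar v$ so that $G\models h(p)$. If $G\models\neg\varphi(h(\bar v))$, then some condition $q\supseteq h(p)$ forces this. Let $p'$ be a copy of $p$ on fresh constants $v'$. By symmetry, $p'$ forces $\varphi(\bar v')$. Then $q$, $p'$, and the equalities $v'=h(v)$ together form a condition. An interpretation generated from it satisfies both $\varphi(\bar v')$ and $\neg\varphi(\bar v')$, which is impossible.

For the second claim, let $W$ witness that a tuple violates a rule in $G$, where $W$ includes the body match. Map $W$ to $I$, add a match of the head, and map the result back to $G$. This contradicts the choice of $W$. ∎

Let $\Phi$ be a fragment, or the set of first-order formulas of quantifier rank at most $k$. We call $I$ *$\Phi$-dense*, or *$k$-dense* in the second case, if every non-empty $\Phi$-definable relation contains a non-empty CQ-definable relation. Openness implies density.

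**Lemma 10.** *If $I\approx J$ and both are $\Phi$-dense, then they satisfy the same $\Phi$-sentences.*

*Proof.* Write $\exists(\cdot)$ for existential closure. We show by induction on $\varphi\in\Phi$ that $I$ and $J$ agree on $\exists(p\wedge\varphi)$ for every conjunction $p$ of atoms and equalities. The atomic case follows from $I\approx J$. Disjunctions and existential quantifiers are immediate.

Suppose that $I\models\exists(p\wedge\neg\varphi)$. Density gives a conjunction $p'$ such that $\exists(p\wedge p')$ is true and $\exists(p\wedge p'\wedge\varphi)$ is false in $I$. By induction, the same holds in $J$. Hence $J\models\exists(p\wedge\neg\varphi)$. The converse is symmetric. ∎

Applying Lemma 9 to the chase yields a minimal world. By Lemma 10, the following does not depend on its choice.

**Definition 11 (Minimal-World Semantics).** The set $\mathrm{mwa}(\varphi,\mathcal K)$ of *minimal-world answers* to a first-order query $\varphi(\bar x)$ contains the tuples of individuals that satisfy $\varphi$ in a minimal world of $\mathcal K$.

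**Theorem 12.** *Every KB $\mathcal K$ has a minimal world, and all its minimal worlds satisfy the same first-order sentences. Moreover:*

*(a) Every universal core of $\mathcal K$ is a minimal world.*

*(b) For an existential query, such as a CQ with negated atoms and inequalities, the minimal-world answers are the answers common to all finitely universal models.*

*(c) A rule holds in the minimal worlds iff adding it to $\mathcal K$ changes no certain answer to any CQ.*

*Proof.* (a) Let $C$ be a universal core, $M$ the chase, and $f\colon C\to M$ and $g\colon M\to C$ homomorphisms. Since $gf$ is an automorphism, we can assume that it is the identity. Given $\bar b$ in $C$, take a finite initial part of the chase containing $f(\bar b)$, and read it as a CQ about $f(\bar b)$. It holds of $\bar b$ in $C$. Each of its matches in $C$ extends to a homomorphism $g'\colon M\to C$, and $g'f$ is an automorphism. Hence all its answers satisfy the same formulas as $\bar b$.

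(b) Let $G$ be a minimal world and $N$ finitely universal, so that $G\approx N$. Take a witness for the quantifier-free type of a match in $G$, and map it to $N$ and back. The composition preserves this type, and therefore so does the first map. For the converse, $G$ is itself finitely universal.

(c) If adding the rule changes no certain answer, then the new chase $I$ satisfies $I\approx G$, and Lemma 9 applies. Conversely, if $G$ satisfies the rule, then every CQ entailed after adding it holds in $G$, and is thus entailed by $\mathcal K$. ∎

By (a), the semantics extends that of finite cores. It also extends that of Borgwardt et al. (2021), whose minimal canonical model, built over the individuals of the ABox, is a universal core. In Example 7, it selects the ladder. In Example 6, a minimal world is obtained from $L$ by making $B$ true for all integers.

## 4 The Anonymous Part of a Minimal World

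From now on, $\mathcal T$ is frontier-guarded. Weak monadic second-order logic (WMSO), which quantifies over finite sets, can express connectivity and can be translated into countable disjunctions. The statement $\mathsf{Free}_\psi(\bar x,y)$, "$y$ lies in the interior of a $\psi$-free piece with boundary $\bar x$", is also expressible, since freeness forbids countably many finite parts.

We fix a fragment $\mathcal L$ that contains all WMSO formulas over the signature, $\mathsf{Ind}$, and the $\mathsf{Free}_\psi$ with $\psi\in\Psi$. We also close it under relativization to the piece with boundary $\bar x$ that contains $y$. *Generic* now means $\mathcal L$-generic, and a *generic model* is a generic interpretation that satisfies $\mathcal T$.

Witnesses can be localized. Let $P$ be a piece of a generic model $G$ with boundary $\bar a$, and let $G\models\varphi(\bar b)$ with $\varphi\in\mathcal L$. The part $F$ of a witness that lies in $P$ has the following property.

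> $(*)$ Every homomorphism $F\to G$ that fixes $\bar a$, extended by the identity outside $P^\circ$, maps $\bar b$ to a tuple satisfying $\varphi$.

**Definition 13.** A piece $P$ of a generic model $G$, with boundary $\bar a$, is *supported* by $\psi\in\Psi$ if $G\models\psi(\bar a)$ and $P$ is $\psi$-free. In this case, $P$ has the *kind* $(\psi,\sigma,\kappa)$, where $\sigma$ is its $r$-type and $\kappa$ is the $r$-profile of $\bar a$ in its context.

There are finitely many kinds. We consider only those that occur in some generic model. We first show that a supported piece cannot be folded into its context or replaced by anything weaker.

**Lemma 14.** *Let $G=U\oplus P$ be a generic model, where $P$ has boundary $\bar a$ and is supported by $\psi$.*

*(a) No other piece of $G$ with boundary $\bar a$ has the same $r$-profile as $P$.*

*(b) Every finite $X\subseteq P^\circ$ lies in a finite part $F$ of $P$ such that all homomorphisms $F\to G$ fixing $\bar a$ map $X$ into $P^\circ$.*

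*(c) $P$ is generic.*

*(d) Let $R$ be a $\psi$-free attachment such that $U\oplus R$ satisfies $\mathcal T$ and $\psi(\bar a)$. Then every finite part of $P$ has a homomorphism to $R$ that maps interior elements to interior elements.*

*Proof.* Let $\mathcal S$ be the set of $\psi$-free pieces of $G$ with boundary $\bar a$. Choose a finite $\mathcal S_0\subseteq\mathcal S$ that contains $P$ and exactly one piece of each occurring $r$-profile. Let $G_0$ result from deleting the interiors of the other members of $\mathcal S$. By Lemma 3(a), $G_0$ satisfies $\mathcal T$ and $\psi(\bar a)$.

Suppose that $Q\in\mathcal S\setminus\mathcal S_0$. Pick $y\in Q^\circ$ and interior elements $y_1,\dots,y_m$, one from each member of $\mathcal S_0$. An $\mathcal L$-formula states that $y$ lies in the interior of a $\psi$-free piece with boundary $\bar a$ that contains no $y_i$. Apply $(*)$ to this formula and $Q$. By freeness, the resulting finite part maps to $G_0$. But no element of $G_0$ satisfies the formula in $G$. Hence $\mathcal S=\mathcal S_0$.

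Thus $P$ is the only $\psi$-free piece at $\bar a$ with its profile, and $P^\circ$ is $\mathcal L$-definable from $\bar a$. Applying $(*)$ to this definition gives (b). Applying it to formulas relativized to $P$ gives (c).

If (a) failed, $U$ would satisfy $\mathcal T$ and $\psi(\bar a)$ by Lemma 3(a). Then $(P,\bar a)\preceq(U,\bar a)$, contradicting (b).

For (d), take $X$ and $F$ as in (b). Since $P$ is free, there is a homomorphism $f\colon F\to U\oplus R$ fixing $\bar a$. Since $R$ is free, there is a homomorphism $g$ from $f(F)$ to $G$ that is the identity on $U$. By (b), $gf(X)\subseteq P^\circ$, and so $f(X)\subseteq R^\circ$. Consequently, $f$ maps the facts of $P$ over $X\cup\bar a$ to facts of $R$. ∎

This yields the central finiteness property: a bounded amount of information determines the whole theory of a supported piece.

**Lemma 15.** *If $P$ and $P'$ have the same kind, possibly in different generic models, then $P\approx P'$ and they satisfy the same $\mathcal L$-sentences.*

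*Proof.* Let $U$ be the context of $P$. Since $P$ and $P'$ have the same $r$-type, $U\oplus P'$ satisfies $\mathcal T$ and $\psi(\bar a)$. Lemma 14(d) gives $P\preceq P'$, and symmetrically $P'\preceq P$. Now apply Lemmas 14(c) and 10. ∎

We fix a representative $P_t$ of each kind $t$. The witnesses in Lemma 14(b) depend on the context, and hence on the data. The next lemma removes this dependence.

**Lemma 16.** *Let $\varphi(\bar y)$ be an $\mathcal L$-formula, possibly mentioning the boundary, that is satisfiable in $P_t$. Then there is a CQ $\chi(\bar x,\bar y)$ that has a match in $P_t$ with $\bar x$ mapped to the boundary and has the following property. If $P$ is a piece of kind $t$ with boundary $\bar a$ in any generic model $G$, and $G\models\chi(\bar a,\bar b)$, then $\bar b$ lies in $P$ and $P\models\varphi(\bar b)$.*

*Proof.* Let $t=(\psi,\sigma,\kappa)$. By Lemma 14(c), some tuple satisfying $\varphi$ has a witness in $P_t$. Write its facts as a conjunction $p(\bar x,\bar z)$, where $\bar z$ represents its interior elements. By Lemma 15, a match of $p$ that sends $\bar x$ to the boundary and $\bar z$ into the interior of a piece of kind $t$ yields a tuple satisfying $\varphi$ in that piece.

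A *trial query* is a CQ $c(\bar x,\bar z)$ that contains $p$ and has such an interior match in $P_t$. It suffices to find a trial query whose matches at the boundary of any piece of kind $t$, in any generic model, all send $\bar z$ into the interior of that piece.

Suppose that there is none. For each of the countably many trial queries $c$, choose a counterexample $G_c=U_c\oplus P_c$. Let $U$ be the union of the $U_c$, with their boundaries identified with one tuple $\bar a$ and otherwise disjoint. Let $N=U\oplus P_t$, and declare exactly the elements of $U$ to be named.

Each $U_c\oplus P_t$ satisfies $\mathcal T$ and $\psi(\bar a)$, and all $U_c$ have profile $\kappa$. By Lemma 3(b), $N$ satisfies $\mathcal T$ and $\psi(\bar a)$. Since $P_c\preceq P_t$,

> $(\dagger)$ every trial query has a match in $N$ at $\bar a$ that sends some variable of $\bar z$ into $U$.

By Lemma 9, there is a generic model $H\approx N$. Suppose that $W$ witnesses in $H$ that certain elements are anonymous. Then every homomorphism $W\to N$ keeps them anonymous, since otherwise we could continue it back to $H$.

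It follows that every finite part of $H$ maps to $N$ with its anonymous elements going to $P_t^\circ$. Therefore $H=U\oplus R$ for an attachment $R\preceq P_t$ with boundary $\bar a$. In particular, $R$ is $\psi$-free. Note that $p$ is itself a trial query. By Lemma 3(a), $U_p\oplus R$ satisfies $\mathcal T$ and $\psi(\bar a)$. By Lemma 15, $p$ has an interior match in $P_p$. Lemma 14(d) thus gives a tuple $\bar d$ in $R^\circ$ with $H\models p(\bar a,\bar d)$.

Let $W$ contain this match and witness that $\bar d$ is anonymous. Take a homomorphism $g\colon W\to N$. The part of $g(W)$ in $P_t$, read as a CQ about $\bar a$ and $g(\bar d)$ and conjoined with $p$, is a trial query. Extend its match from $(\dagger)$ by the identity on $U$, and compose it with $g$. This gives a homomorphism $W\to N$ that sends an element of $\bar d$ to an individual, a contradiction. ∎

Finally, we show that there are enough supported pieces.

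**Lemma 17.**

*(a) Every component of a generic minimal world $G$ of $(\mathcal T,\mathcal B)$ is a supported piece.*

*(b) Let $P$ be supported by $\psi$ in a generic model $G$, with boundary $\bar a$. Then the finite parts of $P$ have treewidth less than $s$. Moreover, every finite $X\subseteq P^\circ$ is contained in a set $\bar b\cup Q_1^\circ\cup\dots\cup Q_m^\circ$ as follows. The tuple $\bar b$ lists between $1$ and $s$ elements of $P^\circ$. The $Q_i^\circ$ are distinct connected components of $P^\circ\setminus\bar b$, and each $Q_i$ is a piece supported by some $\psi_i$. Finally,*
$$\mathcal T\models\forall\bar x\,\Big(\psi(\bar x)\to\exists\bar y\,\big(\delta(\bar x,\bar y)\wedge\textstyle\bigwedge_i\psi_i(\bar z_i)\big)\Big),\tag{1}$$
*where $\bar x\bar y$ represents $\bar a\bar b$, the formula $\delta$ lists the facts of $P$ over $\bar a\bar b$, and $\bar z_i$ represents the boundary of $Q_i$.*

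*Proof.* For (a), let $E=G$ and let $M$ be the chase of $(\mathcal T,\mathcal B)$. For (b), let $E=P$, write $\psi$ as $\exists\bar u\,\pi(\bar x,\bar u)$ with $\pi\in\Pi$, and let $M$ be the chase of the assertion $\pi(\bar a,\bar c)$ with fresh $\bar c$. In both cases, the finite parts of $E$ map to $M$, and $M$ maps to $G$, by maps that fix the individuals of $E$.

Regard $M$ and its decomposition as a two-sorted structure that includes the ancestor order, the tuples $\bar c_u$, and the labels $\pi_u$. By compactness, there is a homomorphism $e$ from $E$ to a countable elementary extension $M^*$. We claim that, for all CQs $q$,
$$M^*\models q(e(\bar d))\quad\text{implies}\quad G\models q(\bar d).\tag{2}$$
Otherwise, take a witness for $\neg q(\bar d)$, localized by $(*)$ in case (b). It has a match together with $q$ in $M^*$, hence in $M$, and hence in $G$, which is impossible. Applying (2) to equalities shows that $e$ is injective. We identify the elements of $E$ with their images. In case (b), finite parts of $P$ therefore map injectively to $M$, which gives the treewidth bound.

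The following properties transfer from $M$ to $M^*$.

- Each element has a highest node containing it. These nodes are comparable for adjacent elements.
- The ancestors of a node are linearly ordered. Every proper descendant of a node lies in the subtree of one of its children.
- The elements adjacent to $D_u$ lie in $D_u\cup\bar c_u$.
- The formula $\pi_u(\bar c_u)$ holds, and $(M^*_u,\bar c_u)$ is $\pi_u$-free. For the latter, each forbidden finite part is excluded by one sentence.

Consequently, a piece $Q$ of $E$ with $Q^\circ\subseteq D_u$ and boundary contained in $\bar c_u$ is supported in $G$. Indeed, it is free for the projection of $\pi_u$ to its boundary, and this projection holds in $G$ by (2).

For (a), no anonymous element of $G$ lies in the root bag of $M^*$. Otherwise, a witness of its anonymity would map to $M$, and then to $G$, sending it to an individual. By connectedness, each component lies in $D_u$ for one child $u$ of the root, and its boundary lies in $\bar c_u$.

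For (b), we may assume that $X$ is non-empty and connected. Among the highest nodes of its elements, one node $v$ is then an ancestor of all others. Let $\bar b$ list the elements of $P^\circ$ in the bag of $v$. Each connected component of $P^\circ\setminus\bar b$ that meets $X$ lies in $D_u$ for a child $u$ of $v$. Its boundary is contained in $\bar a\bar b$, which avoids $D_u$, and hence in $\bar c_u$. So it is supported by a projection $\psi_i$ of $\pi_u$. The conclusion of (1) holds at $\bar a$ in $M^*$, and thus in $M$. Since $M$ is the chase of $\pi(\bar a,\bar c)$, this proves (1). ∎

## 5 A Combined Rewriting for First-Order Queries

By Lemmas 17(a) and 14(a), a generic minimal world has a $k$-skeleton for every $k\ge r$. We now define this skeleton from the data.

**Lemma 18.** *For every $k\ge r$, there are first-order formulas that define, in every closed $\mathcal B$, the $k$-skeleton of any generic minimal world $G$ of $(\mathcal T,\mathcal B)$.*

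*Proof.* A pair $(t,\bar a)$, with $\bar a$ a repetition-free tuple of individuals, stands for a copy of $P_t$ with boundary $\bar a$. Write $(t,\bar a)\sqsubseteq(t',\bar a')$ if all entries of $\bar a$ occur in $\bar a'$ and every finite part of the first copy maps to the second, fixing $\bar a$. This preorder depends only on $t$, $t'$, and the equalities between the two tuples. It is therefore first-order definable.

For each $t$, choose a finite part $F_t$ of $P_t$ that is a piece with the same boundary. Choose it so large that it witnesses every failure of $\sqsubseteq$ with $t$ on the left and $\bar a\subseteq\bar a'$. This is possible because there are finitely many kinds and equality patterns.

Apply Lemma 16 to the statement that $\bar y$ is an interior match of $F_t$. Conjoin the facts of $F_t$ to the resulting CQ, and call it $\theta_t(\bar x,\bar y)$. We say that $(t,\bar a)$ is a *candidate* if $\theta_t(\bar a,\bar y)$ has a match in $G$ and no such match sends a variable of $\bar y$ to an individual. Since $G$ satisfies exactly the entailed CQs, Lemma 2 shows that the candidates are first-order definable in $\mathcal B$. We make three observations.

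1. A component of kind $t$ with boundary $\bar a$ gives a candidate $(t,\bar a)$, by Lemma 16.
2. Every candidate $(t,\bar a)$ is below some component. Indeed, a match of $\theta_t$ sends the connected interior of $F_t$ into one component, whose boundary must contain $\bar a$. The claim follows from Lemma 15 and the choice of $F_t$.
3. No component is below a different component, by Lemmas 15 and 14(b).

Thus the $\sqsubseteq$-maximal candidates are exactly the candidates equivalent to components. Equivalent pairs have the same boundary elements and, by Lemmas 14(c) and 10, the same $\mathcal L$-theory over them. Hence $Y_\sigma(\bar a)$ holds iff there is a maximal candidate $(t,\bar a)$ such that $P_t$ has $k$-type $\sigma$. The facts among individuals are definable by Lemma 2. ∎

Together with Lemma 4, this shows that a rewriting exists. It does not yet give an algorithm, since the representatives $P_t$ and the queries $\theta_t$ were not obtained effectively. We therefore describe finite evidence that a proposed rewriting is correct. The evidence explains how pieces split into smaller pieces, and how CQs locate the splitting points.

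**Definition 19 (Certificate).** Let $k\ge r$. A *$k$-scheme* is a finite set of labels $t$. Each label comes with

- a formula $\psi_t(\bar x)\in\Psi$ and a $k$-type $\sigma_t(\bar x)$,
- a CQ $\chi_t(\bar x,\bar y)$ and a $k$-type $\rho_t(\bar x,\bar y)$, where $\bar y$ is non-empty, and
- a finite list of *children* $(t_i,\bar z_i)$, where $t_i$ is a label and $\bar z_i$ is a tuple of variables from $\bar x\bar y$.

Let $\delta_t$ be the conjunction of the relational atoms in $\rho_t$. We require:

**(C1)** $\mathcal T\models\forall\bar x\,\big(\psi_t(\bar x)\to\exists\bar y\,(\delta_t\wedge\bigwedge_i\psi_{t_i}(\bar z_i))\big)$.

A *marking* of a piece $P$ adds a relation $X_t$ for each label. A *$t$-piece* is then a piece of $P$, possibly $P$ itself, that has its boundary in $X_t$ and has $k$-type $\sigma_t$ in the original signature.

A *splitting* of a $t$-piece $Q$ with boundary $\bar a$ consists of a repetition-free tuple $\bar b$ in $Q^\circ$ and distinct connected components $Q_i^\circ$ of $Q^\circ\setminus\bar b$, one for each child. Each $Q_i$ must be a $t_i$-piece whose boundary is the value of $\bar z_i$ in $\bar a\bar b$. After deleting all $Q_i^\circ$ from $Q$, the tuple $\bar a\bar b$ must have $k$-type $\rho_t$. We say that $\bar b$ *splits* $Q$, and that the splitting *covers* $\bar b\cup\bigcup_iQ_i^\circ$.

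An interpretation $N$ is *certified* for $\mathcal B$ if its components are marked pieces and the following hold.

**(C2)** Every finite subset of the interior of a $t$-piece is covered by a splitting.

**(C3)** For every $t$-piece $Q$ with boundary $\bar a$, the query $\chi_t(\bar a,\bar y)$ has an answer in $N$, and all its answers split $Q$.

**(C4)** $N$ is a model of $(\mathcal T,\mathcal B)$ whose facts among individuals are entailed. Each component is a $t$-piece for some $t$ such that $\psi_t$ is entailed at its boundary.

### 5.1 Correctness

**Lemma 20.** *If $N$ is certified for $\mathcal B$ by a $k$-scheme, then $N$ agrees with the minimal worlds of $(\mathcal T,\mathcal B)$ on all sentences of quantifier rank at most $k$.*

*Proof.* By Lemma 10, it suffices to show that $N$ is finitely universal and $k$-dense.

Let $X$ be a finite set of anonymous elements. Start with the components that meet $X$, labeled as in (C4). Using (C2), split each current piece whose interior meets $X$ so as to cover that part of $X$, and continue with its children.

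This process terminates. Otherwise, some $z\in X$ lies in all members of a strictly decreasing chain $Q_1^\circ\supsetneq Q_2^\circ\supsetneq\cdots$. Let $Z$ be the connected component of $z$ in their intersection. Every neighbor of $Z$ outside $Z$ belongs to the boundary of $Q_j$ for all large $j$. There are thus at most $w$ such neighbors, and for large $j$ none of them lies in $Q_j^\circ$. Connectedness gives $Q_j^\circ=Z$ for all large $j$, a contradiction.

We obtain a finite forest of splittings whose tuples contain $X$. Every fact over these tuples and the individuals that has an anonymous element is listed in some $\delta_t$, namely at the deepest splitting that introduces one of its elements. By (C4) and repeated use of (C1), the conjunction of these $\delta_t$ is entailed. Hence $N$ is finitely universal.

For density, consider a tuple $\bar d$ and let $X$ contain its anonymous elements. Conjoin the queries $\chi_t$ along the forest, with a variable for each element of a splitting tuple. Applying (C3) from the roots downwards shows that this CQ has a match. It also shows that every match determines a forest of splittings with the same labels and the same root components.

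Corresponding unsplit pieces in the two forests have the same $k$-type $\sigma_t$. Corresponding remainders have the same $k$-type $\rho_t$. The rest of $N$ is unchanged. By composition, the tuple corresponding to $\bar d$ in any match satisfies the same formulas of rank at most $k$ as $\bar d$, with individuals as parameters. Thus $N$ is $k$-dense. ∎

**Lemma 21.** *For every $k\ge r$, there is one $k$-scheme for which every generic minimal world of every $(\mathcal T,\mathcal B)$ can be certified. The marking of each component is defined in that component by $\mathcal L$-formulas that depend only on the $r$-profile of its context. The marked components have treewidth at most $s+w$.*

*Proof.* The labels are the kinds. For $t=(\psi,\sigma,\kappa)$, let $\psi_t=\psi$ and let $\sigma_t$ be the $k$-type of $P_t$. Mark a supported piece $P$ of a generic model by letting $X_t$ contain the boundaries of the pieces of kind $t$ inside $P$. By Lemmas 15 and 14(a), the $t$-pieces of $P$ are exactly these pieces.

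We check definability. Let $U$ be the context of $P$, and let $Q$ be a piece inside $P$. Freeness and the $r$-type of $Q$ can be expressed in $P$. The remaining conditions on the kind of $Q$ concern CQs with at most $r$ quantified variables, evaluated in $U\oplus P$ or in $U\oplus(P\setminus Q^\circ)$. Distribute the variables between $U$ and $P$ in all possible ways. The part in $U$ is decided by its $r$-profile, and the other part can be expressed in $P$. Thus the marking, splitting, and covering are defined by WMSO formulas over the $\mathsf{Free}_\psi$ that depend only on this profile.

Apply Lemma 17(b) to an increasing sequence of finite sets exhausting $P_t^\circ$. For each set, record the length of $\bar b$, the kinds of the $Q_i$ with the given $\psi_i$, the positions of their boundaries, and the $k$-type of the remainder. By Lemma 14(a), no two $Q_i$ have the same kind and boundary. There are hence finitely many possible records, and one occurs infinitely often.

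Use this record to define $\rho_t$ and the children of $t$. Then (1) gives (C1). Condition (C2) holds for $P_t$, and by Lemma 15 for every piece of kind $t$. Obtain $\chi_t$ by applying Lemma 16 to the statement that $\bar y$ splits the piece. This gives (C3). Condition (C4) follows from Lemma 17(a) and finite universality.

Finally, the treewidth of a graph is at most $n$ if this holds for all its finite subgraphs (see Thomassen 1989). By Lemma 17(b), $P$ has treewidth less than $s$. Every marked tuple satisfies a member of $\Psi$, and so lies in one fact of the model. Hence it lies in a fact of $P$ or in the boundary of $P$. Adding the boundary to all bags gives the claimed bound. ∎

We can now prove the main result.

**Theorem 22.** *Given a finite signature, a finite set $\mathcal T$ of frontier-guarded rules, and a first-order query $\varphi(\bar x)$, one can compute a first-order query $\varphi_{\mathcal T}(\bar x)$ such that, for every ABox $\mathcal A$ over the signature,*
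$$\mathrm{mwa}(\varphi,(\mathcal T,\mathcal A))=\{\bar a\mid\mathcal A^*\models\varphi_{\mathcal T}(\bar a)\}.$$

*Proof.* We treat individuals in $\varphi$ as additional answer variables. Let $k\ge r$ bound its quantifier rank.

For a piece $P$ marked according to a $k$-scheme, let $\hat P$ replace the marking by two relations for each label:

- $\mathsf{In}_t(\bar x,y)$ states that $y$ lies in the interior of a $t$-piece with boundary $\bar x$.
- $\mathsf{Split}_t(\bar x,y,\bar y)$ states in addition that $\bar y$ splits this piece.

These relations are WMSO-definable in the marked piece. All their tuples meet $P^\circ$, so $\hat P$ is a piece over a larger signature. Let $\hat N$ result from $N$ by expanding all components in this way.

Condition (C3) is a first-order sentence about $\hat N$. For sufficiently large $\ell\ge k$, Lemmas 4 and 2 effectively translate (C3) and (C4) into a first-order sentence $\Gamma$ about a closed $\mathcal B$ together with the $\ell$-skeleton of $\hat N$. Here, whether a component is a $t$-piece is read off from its $\ell$-type.

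The algorithm searches for a $k$-scheme, a number $\ell$ as above, a finite set $S$ of $\ell$-types, and first-order formulas $\gamma_\sigma$ for $\sigma\in S$, subject to three tests.

1. Condition (C1) holds.
2. Each $\sigma\in S$ is the $\ell$-type of $\hat P$ for some marked piece $P$ that has treewidth at most $s+w$ and satisfies (C2).
3. In every closed $\mathcal B$, the relations $Y_\sigma$ defined by the $\gamma_\sigma$ contain only repetition-free tuples and are closed under simultaneous reordering of boundaries and types. Together with the entailed facts, they satisfy $\Gamma$.

Test 1 is first-order entailment, and hence semi-decidable. Test 2 asks whether a WMSO sentence has a countable model of a given bounded treewidth. This is decidable by interpretation in the infinite binary tree, where finiteness is definable (Rabin 1969; Courcelle 1989). For Test 3, the closed generalized ABoxes are the countable models of a recursively enumerable first-order theory. Its axioms state that tuples are repetition-free and that every assertion entailed by finitely many present assertions is present. By the Löwenheim–Skolem and completeness theorems, Test 3 is semi-decidable.

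We dovetail the tests over all choices. When a choice passes, we return the translation $\varphi^\flat$ for $\ell$-skeletons, with each $Y_\sigma$ replaced by $\gamma_\sigma$, or by false if $\sigma\notin S$. Facts among individuals are defined as in Lemma 2.

To see that the output is correct, let $\mathcal B=\mathcal A^*$. Start with the entailed facts among individuals. For each pair $(\sigma,\bar a)$ with $\mathcal B\models\gamma_\sigma(\bar a)$, up to reordering, attach one piece provided by Test 2. The resulting interpretation $N$ is certified for $\mathcal B$, and $\hat N$ has the specified skeleton. By Lemma 4, the output evaluates $\varphi$ in $N$. By Lemma 20, it returns the minimal-world answers over $(\mathcal T,\mathcal B)$, which are those over $(\mathcal T,\mathcal A)$.

It remains to show that some choice passes. Take the scheme and the markings from Lemma 21, and let $G$ be a generic minimal world for a closed $\mathcal B$. For a component $P$, the $\ell$-type of $\hat P$ is determined by the $\mathcal L$-theory of $P$ and the $r$-profile of its context. The former is one of finitely many theories, and is identified by a maximal candidate as in the proof of Lemma 18. The latter is first-order definable by applying Lemma 4 to the $k$-skeleton with this component omitted.

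Hence the $\ell$-skeleton of $\hat G$ is first-order definable in $\mathcal B$, by formulas independent of $\mathcal B$. Let $S$ consist of the types that occur in these skeletons. By Lemma 21, this choice passes all three tests. ∎

The complexity results follow.

**Theorem 23.** *Answering first-order queries under minimal-world semantics over frontier-guarded KBs is decidable, and P-complete in data complexity. For linear rules, and more generally for every frontier-guarded $\mathcal T$ under which CQs are first-order rewritable, the data complexity is in $\mathrm{AC}^0$.*

*Proof.* Compute $\varphi_{\mathcal T}$ and $\mathcal A^*$, and evaluate the former over the latter. For fixed $\mathcal T$ and $\varphi$, this takes polynomial time. Hardness holds already for instance queries in $\mathcal{EL}$ (Calvanese et al. 2013), for which minimal-world answers are certain answers.

If CQs are first-order rewritable under $\mathcal T$, then the finitely many relations of $\mathcal A^*$ are first-order definable in $\mathcal A$. Substituting these definitions into $\varphi_{\mathcal T}$ gives a first-order query over $\mathcal A$ itself. Linear rules have this property (Calì et al. 2012). ∎

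## 6 Related Work

The closest work is that of Borgwardt et al. (2021). Theorem 22 extends their atemporal rewritability result from $\mathcal{ELH}_\bot$ to frontier-guarded rules, and from CQs with guarded negation to all first-order queries. In particular, it settles the data complexity of CQs with inequalities under their semantics. We do not treat their temporal operators.

Oudshoorn et al. (2025) construct universal cores for Horn-$\mathcal{ALCHIQ}$ and rewrite SHACL constraints over them. Their setting includes number restrictions and recursive constraints, which ours does not. It is limited to unary and binary predicates, and a universal core always exists there.

For rules with finite universal models, cores were introduced as a query semantics by Fagin et al. (2005). Theorem 12(b) is an analogue of their result on existential queries. Hernich (2012) decides the existence of finite universal models for guarded rules. Krötzsch (2020) and Ellmauthaler et al. (2022) study when ordinary chase procedures yield the core or its answers. Negation for guarded rules with infinite models has been studied under Skolemization (Hernich et al. 2013), which retains redundant objects as in Example 5.

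Carral et al. (2018) and Baget et al. (2023) describe the difficulties of infinite cores. The idea of giving up universality while keeping the CQ answers underlies the stable chase of Carral et al. They also show that it is undecidable whether adding a rule leaves the certain answers unchanged, even in cases where CQ entailment is decidable. By Theorems 12(c) and 23, this problem is decidable for frontier-guarded KBs and an arbitrary added rule. In contrast, comparing CQ answers over a subsignature is undecidable already for linear rules (Jung et al. 2022).

The existence and uniqueness arguments of Section 3.1 are adaptations of classical model-theoretic forcing. Minimal worlds are related to model-complete cores, in which every formula is equivalent to a *finite* union of CQs. Such cores need not exist (see Bodirsky et al. 2025). The new technical ingredients here are the finiteness and uniformity results of Lemmas 15 and 16, and the rewriting and certificates built on them.

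## 7 Conclusion

Closed-world reasoning about anonymous objects requires neither a universal core nor a terminating chase. For frontier-guarded rules, arbitrary first-order queries under minimal-world semantics reduce effectively to first-order queries over the certain answers of finitely many CQs.

Our algorithm finds the rewriting by search, and we have proved no elementary bound on its running time or on the size of its output. The exact combined complexity therefore remains open, with 2ExpTime-hardness inherited from CQs. It also remains open whether the result extends to suitable equality-generating rules and to temporal ontologies.
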